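# Sparse Markov Random Fields Are Determined by Their Compositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microbiome studies and other sources of compositional data record relative abundances, while the interactions of interest take place among absolute abundances. We show that sparse interactions make the absolute distribution exactly recoverable. Let the absolute abundances form a Markov random field with nonparametric clique potentials and a positive density that is regular at the boundary of the orthant. Exact zeros are allowed. For a given graph, the distribution of the proportions always determines that of the abundances, up to the unit of measurement, if and only if the graph has three pairwise nonadjacent vertices and no dominating clique. An unknown graph of degree at most $d$ is determined together with the distribution once there are $m\ge\max\{\lfloor(d+2)^2/4\rfloor,4d\}+3$ parts. For $d\ge12$ this bound is within two of optimal, and for pairwise interactions $4d+3$ parts suffice. In the pairwise case we also recover the graph from $O(\log m)$ compositions. For zero-inflated power interaction models, the estimator attains the rate that is optimal when absolute abundances are observed.

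## 1 Introduction

Measurements of microbial communities, rocks and other mixtures report the share of each of $m\ge2$ parts and leave the total unknown. An observation is a point of the simplex $\Delta=\{\boldsymbol x\succeq\boldsymbol 0:\mathbf 1^\top\boldsymbol x=1\}$. It arises from an unobserved vector $\boldsymbol W$ of absolute abundances, the *basis* of Aitchison (1982), as

$$\boldsymbol X=\boldsymbol W/(\mathbf 1^\top\boldsymbol W).\tag{1.1}$$

Division by a common total creates dependence of its own (Pearson, 1897). The long-standing problem is to learn from $\boldsymbol X$ which components of $\boldsymbol W$ interact.

Yu, Drton and Shojaie (2021) model $\boldsymbol X$ directly. They extend the class of Aitchison (1985) to the power interaction densities

$$p(\boldsymbol x)\propto\exp\Big(-\frac1{2a}{\boldsymbol x^a}^\top\mathbf K\boldsymbol x^a+\frac1b\boldsymbol\eta^\top\boldsymbol x^b\Big),\qquad \boldsymbol x\in\Delta,\tag{1.2}$$

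and stress that $a,b>0$ accommodates vanishing proportions. They also point out that zeros of $\mathbf K$ do not directly express conditional independences on the simplex. Indeed, (1.2) describes a Markov random field conditioned on its total, whereas (1.1) averages over the total. The intrinsic logistic-normal graphs of Hentschel and Engelke (2026) likewise describe the composition itself. The nonparametric score matching theory of Fan et al. (2026) concerns fields that are observed directly.

Work aimed at $\boldsymbol W$ has focused on second moments of $\log\boldsymbol W$ (Kurtz et al., 2015). Cao, Lin and Li (2019) show that a sparse covariance matrix is approximately identifiable for large $m$, and exactly identifiable among matrices with fewer than $(m-1)/2$ nonzero pairs. Zhang, Wang and Lin (2023) establish approximate identifiability of a sparse precision matrix. Their error bounds contain a term that does not decrease with the sample size, and reading the matrix as a graph requires Gaussianity or a related assumption. The classical exact result is the lemma of Kotlarski (1967), by which the ratios of three independent positive variables determine their distributions up to a common scale, under a condition on characteristic functions. Extensions weaken that condition (Evdokimov and White, 2012) or allow dependence within independent blocks (Ben-Moshe, 2018). A field with a connected graph has no such blocks.

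In this paper we characterize the graphs for which $\boldsymbol X$ determines the entire distribution of $\boldsymbol W$, up to one constant. The result is exact in fixed dimension and assumes no parametric form. It rests on the boundary behavior that motivates (1.2), because *zero is the one abundance that can be recognized without knowing the total*. When the neighbors of a clique are absent or negligible, the Markov property detaches the clique from the rest of the field. A distant part, detached in the same way, becomes an independent standard against which the clique can be measured. Kotlarski's argument calibrates the standard, and the Hammersley–Clifford expansion about zero reassembles the joint distribution.

**Outline of the Paper.** Section 2 introduces the models and the information carried by the faces of the simplex. Section 3 states the identifiability theorems. Section 4 constructs a graph estimator, whose sample complexity is bounded in Section 5. Section 6 discusses limitations. All proofs are in Appendix A.

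**Notation.** Let $V=\{1,\dots,m\}$. Powers and inequalities of vectors act coordinatewise, and $\beta(A)=\sum_{j\in A}\beta_j$. The vector $(\boldsymbol w_F,\boldsymbol 0)$ agrees with $\boldsymbol w$ on $F$ and vanishes elsewhere. We put $\boldsymbol X=\boldsymbol 0$ if $\boldsymbol W=\boldsymbol 0$. In a graph on $V$, $\mathrm{nb}(F)$ is the set of vertices outside $F$ with a neighbor in $F$. A *clique* is any nonempty set of pairwise adjacent vertices. It is *dominating* if every vertex outside it has a neighbor in it.

## 2 Markov Random Fields on the Closed Orthant

### 2.1 Regular Distributions

For $Z\subseteq V$ and $\boldsymbol\beta\succ\boldsymbol 0$, let $\nu=\bigotimes_j\nu_j$, where

$$\nu_j(\mathrm dw)=\mathbb 1\{j\in Z\}\,\delta_0(\mathrm dw)+w^{\beta_j-1}\,\mathrm dw .$$

**Definition 1.** A distribution $P$ is *regular* if, for some $Z$ and $\boldsymbol\beta$, it has a $\nu$-density $p:[0,\infty)^m\to(0,\infty)$ such that

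- **(R.1)** for each $A\subseteq Z$, $p$ is continuous on $\{\boldsymbol w:\boldsymbol w_A=\boldsymbol 0,\ \boldsymbol w_{Z\setminus A}\succ\boldsymbol 0\}$;
- **(R.2)** $\sup_{\boldsymbol w}(1+\|\boldsymbol w\|_1)^Np(\boldsymbol w)<\infty$ for some $N>\beta(V)$.

The set $Z$ lists the parts that can be absent. Neither $Z$ nor $\boldsymbol\beta$ is assumed known. The case $Z=\varnothing$, $\boldsymbol\beta=\mathbf 1$ covers every positive continuous density on the closed orthant that decays like $\|\boldsymbol w\|_1^{-m-\epsilon}$ or faster. The case $Z=V$ covers zero-inflated models, including the log-normal version of the hurdle model of McDavid et al. (2019).

### 2.2 Graphs and Potentials

In the graph $G(P)$, two vertices $j,k$ are nonadjacent when $W_j$ and $W_k$ are conditionally independent given the other coordinates. Let $\mathcal M(G)$ be the class of regular distributions with $G(P)\subseteq G$. Define

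$$u_F(\boldsymbol w_F)=\frac{p(\boldsymbol w_F,\boldsymbol 0)}{p(\boldsymbol 0)},\qquad \psi_C=\sum_{A\subseteq C}(-1)^{|C\setminus A|}\log u_A,\qquad\text{so that}\quad\log u_F=\sum_{C\subseteq F}\psi_C .\tag{2.1}$$

The potential $\psi_C$ vanishes when one of its arguments is zero. By the Hammersley–Clifford theorem (Grimmett, 1973; Besag, 1974), $j$ and $k$ are nonadjacent if and only if $\psi_C\equiv0$ for every $C\supseteq\{j,k\}$. Condition (R.1) makes this statement pointwise rather than almost everywhere. In particular,

$$u_{A\cup B}=u_Au_B\quad\text{if $A$ and $B$ are disjoint and no edge joins them.}\tag{2.2}$$

We call $P$ *pairwise* if $\psi_C\equiv0$ whenever $|C|\ge3$.

### 2.3 Power Interaction Models for the Basis

For $0<b<2a$, the counterpart of (1.2) for absolute abundances is

$$P(\mathrm d\boldsymbol w)\propto\exp\Big(-\frac1{2a}{\boldsymbol w^a}^\top\mathbf K\boldsymbol w^a+\frac1b\boldsymbol\eta^\top\boldsymbol w^b\Big)\prod_{j=1}^m\big\{\omega_j\delta_0(\mathrm dw_j)+w_j^{\beta_j-1}\mathrm dw_j\big\}.\tag{2.3}$$

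Here $\boldsymbol\omega\succeq\boldsymbol 0$, and $\mathbf K=(\kappa_{jk})$ is symmetric with $\boldsymbol v^\top\mathbf K\boldsymbol v>0$ for all nonzero $\boldsymbol v\succeq\boldsymbol 0$. These distributions are regular and pairwise, and their graph is the off-diagonal support of $\mathbf K$. For $\boldsymbol\omega=\boldsymbol 0$ they include the truncated Gaussian, square root and gamma models studied by Yu, Drton and Shojaie (2019). The exponents $\beta_j$ account for the case $b=0$ of that paper.

### 2.4 Information on the Faces of the Simplex

For nonempty $F\subseteq V$, put

$$M_F(\boldsymbol s)=\int_{(0,\infty)^F}u_F(\boldsymbol w)\prod_{j\in F}w_j^{s_j-1}\,\mathrm d\boldsymbol w,\qquad B_F=\beta\big(F\cup(V\setminus Z)\big).$$

By (R.2), this Mellin transform is finite, positive and real analytic on $\{\boldsymbol s\succ\boldsymbol 0:\mathbf 1^\top\boldsymbol s<N\}$, and $0<B_F<N$. The composition reveals one slice of each $M_F$, even when the corresponding face has probability zero. Primes refer to a second distribution $P'$.

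**Lemma 1 (Face identities).** *Suppose $P$ and $P'$ are regular and give $\boldsymbol X$ the same distribution. Then they are regular with respect to a common $\nu$, and for every nonempty $F\subseteq V$,*

$$p(\boldsymbol 0)M_F(\boldsymbol s)=p'(\boldsymbol 0)M'_F(\boldsymbol s)\qquad\text{whenever }\boldsymbol s\succ\boldsymbol 0,\ \mathbf 1^\top\boldsymbol s=B_F.\tag{2.4}$$

## 3 Identifiability from Compositions

No composition reveals the unit in which $\boldsymbol W$ is measured. We therefore call a class *identifiable* if any two members that give $\boldsymbol X$ the same distribution satisfy $\boldsymbol W'\overset{d}{=}\lambda\boldsymbol W$ for a constant $\lambda>0$.

### 3.1 General Graphs

**Theorem 2 (Identifiability).** *The class $\mathcal M(G)$ is identifiable if and only if both of the following hold:*

- *(I) $G$ has three pairwise nonadjacent vertices;*
- *(II) $G$ has no dominating clique.*

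For example, a tree qualifies exactly when its diameter is at least four, and a cycle exactly when $m\ge6$. For the empty graph the condition is $m\ge3$, as in Kotlarski's lemma. Under (I) and (II), the composition determines every conditional independence among the absolute abundances. Up to the unit, it also determines the distribution of the unobserved total and its conditional distribution given $\boldsymbol X$.

### 3.2 Unknown Graphs of Bounded Degree

Let $\mathcal M_d$ be the class of all regular distributions whose graph has maximum degree at most $d\ge1$, and let $t_d=\lfloor(d+2)^2/4\rfloor$.

**Theorem 3 (Unknown graph).**

- *(a) If $m\ge\max\{t_d,4d\}+3$, then $\mathcal M_d$ is identifiable. In particular, the distribution of $\boldsymbol X$ determines $G(P)$.*
- *(b) If $m\ge4d+3$, the class of pairwise members of $\mathcal M_d$ is identifiable.*
- *(c) If $m\le t_d$, there are two members of $\mathcal M_d$ with different graphs that give $\boldsymbol X$ the same distribution.*

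For $d\ge12$ we have $t_d\ge4d$, so (a) and (c) leave only two values of $m$ undecided.

**Corollary 4.** *Fix $0<b<2a$ and $m\ge4d+3$. Suppose two distributions of the form (2.3) lie in $\mathcal M_d$ and give $\boldsymbol X$ the same distribution. Then $\mathbf K'=\lambda^{-2a}\mathbf K$, $\boldsymbol\eta'=\lambda^{-b}\boldsymbol\eta$ and $\boldsymbol\beta'=\boldsymbol\beta$ for some $\lambda>0$.*

*Remark 1.* The conclusions survive three features of sequencing data. Discarding samples with $\boldsymbol W=\boldsymbol 0$ changes (2.4) by a factor independent of $F$ and $\boldsymbol s$, which the proofs allow. Multinomial counts with a depth that is unbounded and independent of $\boldsymbol W$ determine all moments of $\boldsymbol X$, hence its distribution. Unknown part-specific detection efficiencies rescale the coordinates of $\boldsymbol W$ and leave its graph unchanged.

### 3.3 log–log Models

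Regularity cannot be dropped, however large $m$ is. Let $\boldsymbol Y=\log\boldsymbol W$ have independent standard normal increments $Y_{j+1}-Y_j$. Complete the model by taking either $Y_1$ or $(Y_1+Y_3)/2$ to be standard normal and independent of the increments. Both choices give the same logistic normal composition, a member of (1.2) with $a=b=0$. The first graph is a path, and the second has the additional edge $\{1,3\}$. Here the interactions diverge as an abundance tends to zero, so rare neighbors do not detach a clique.

## 4 Estimation of the Interaction Graph

Suppose now that $P\in\mathcal M_d$ is pairwise and that we observe $n$ independent copies of $\boldsymbol X$. The graph can be estimated without inverting any transform.

### 4.1 A Measure of Edge Strength

Let $P_F$ be the distribution on $[0,\infty)^F$ with $\nu_F$-density proportional to $u_F$. It is the conditional distribution of $\boldsymbol W_F$ when the coordinates in $\mathrm{nb}(F)$ are zero.

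Put $e_\xi(w)=w^{\mathrm i\xi}$ for $w>0$, and $e_\xi(0)=0$. Fix $T>0$, and let $\|\cdot\|$ be the $L_2$ norm for the uniform distribution of $(\xi,\zeta)$ on $[-T,T]^2$. With $\mathrm{Cov}(A,B)=\mathbb E(AB)-\mathbb EA\,\mathbb EB$, define

$$\varphi_r(\xi)=\mathbb E_{P_{\{r\}}}e_\xi(W_r),\qquad c_{jk}(\xi,\zeta)=\mathrm{Cov}_{P_{\{j,k\}}}\big(e_\xi(W_j),e_\zeta(W_k)\big),\qquad\theta_{jk}=\|c_{jk}\|.$$

Thus $\theta_{jk}$ is a kernel dependence measure in the sense of Gretton et al. (2005). It involves absolute abundances, but it can be accessed through two reference parts $r,r'$. The variables

$$A_\xi=e_\xi(X_j)e_{-\xi}(X_r),\qquad B_\zeta=e_\zeta(X_k)e_{-\zeta}(X_{r'})$$

do not change when $\boldsymbol X$ is replaced by $\boldsymbol W$. If $F=\{j,k,r,r'\}$ contains no edge other than possibly $\{j,k\}$, then $P_F=P_{\{j,k\}}\otimes P_{\{r\}}\otimes P_{\{r'\}}$ by (2.2). Hence

$$\mathrm{Cov}_{P_F}(A_\xi,B_\zeta)=c_{jk}(\xi,\zeta)\,\varphi_r(-\xi)\,\varphi_{r'}(-\zeta).\tag{4.1}$$

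### 4.2 The Estimator

For $\varepsilon\ge0$, $S\subseteq V$ and $o\notin S$, consider the observable event

$$E(S,o)=\{X_l\le\varepsilon X_o\text{ for all }l\in S\}.$$

For $\varepsilon=0$ it says that the parts in $S$ are absent. Let $\hat\theta_{jk}(r,r',o,S)$ be the norm of the empirical covariance of $A_\xi$ and $B_\zeta$ over the observations in $E(S,o)$, or zero if there are none. Set

$$\hat\theta_{jk}=\operatorname*{median}_{(r,r',o)}\ \min_{S}\ \max_{S'}\ \hat\theta_{jk}(r,r',o,S\cup S').\tag{4.2}$$

The median runs over ordered triples of distinct vertices outside $\{j,k\}$. The sets $S,S'\subseteq V\setminus\{j,k,r,r',o\}$ have size at most $4d$. The graph $\hat G$ joins $j<k$ when $\hat\theta_{jk}$ exceeds a threshold.

The search over conditioning sets follows an idea of Bresler, Mossel and Sly (2013). Each squared norm is an explicit sum of sinc kernels, so the computation takes polynomial time for fixed $d$.

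## 5 Theoretical Properties

Our bound involves constants $\theta,\rho,\pi\in(0,1]$ with the following properties.

- **(A.1)** $\theta_{jk}\ge\theta$ for every edge, and $|\varphi_r(\xi)|\ge\rho$ for all $r$ and $|\xi|\le T$.
- **(A.2)** $P(E(S,o))\ge\pi$ whenever $|S|\le8d$ and $o\notin S$.
- **(A.3)** If $F,S,\{o\}$ are disjoint, $|F|=4$, $|S|\le8d$ and $\mathrm{nb}(F)\subseteq S$, then the distribution of $\boldsymbol W_F$ given $E(S,o)$ is within total variation distance $\rho^2\theta/48$ of $P_F$.

These conditions quantify the difficulty of the problem without excluding any distribution.

**Lemma 5.** *Let $P$ be regular and pairwise. For every $T>0$, $\theta_{jk}>0$ if and only if $\{j,k\}$ is an edge. Moreover, (A.1)–(A.3) hold for some $T,\varepsilon,\theta,\rho,\pi>0$.*

**Theorem 6 (Graph recovery).** *Let $P\in\mathcal M_d$ be pairwise, let $m\ge18d+4$, and assume (A.1)–(A.3). If $\tau>0$ and*

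$$n\ge\frac{1440\,(8d+6+\tau)\log m}{\pi\rho^4\theta^2},$$

*then the estimator with threshold $\rho^2\theta/2$ satisfies $\hat G=G(P)$ with probability at least $1-m^{-\tau}$.*

The theorem needs no irrepresentability or correlation decay condition. It also has no identification error: at fixed $m$, arbitrarily weak edges are found once $n$ is large. If every part is absent with conditional probability at least $\delta$ given the others, one may take $\varepsilon=0$ and $\pi=\delta^{8d}$, and the distance in (A.3) is zero.

For power interaction models, the constants can be chosen independently of the dimension.

**Corollary 7.** *Fix $0<b<2a$, $d\ge1$ and $L\ge1$, and let $m\ge18d+4$. Consider the distributions (2.3) in $\mathcal M_d$ whose nonzero off-diagonal entries satisfy $|\kappa_{jk}|\ge\kappa$ for some $\kappa\in(0,1]$, and for which*

$$|\kappa_{jk}|,|\eta_j|,\omega_j\le L,\qquad L^{-1}\le\beta_j\le L,\qquad\boldsymbol v^\top\mathbf K\boldsymbol v\ge\|\boldsymbol v\|_2^2/L,\qquad\mathbb E\exp(W_j^a/L)\le L$$

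*for all $j,k$ and $\boldsymbol v\succeq\boldsymbol 0$. There are $c_1,c_2>0$ depending only on $(a,b,d,L)$ such that the following hold, with tuning parameters depending only on $(a,b,d,L,\kappa)$.*

- *(a) If $n\ge c_1(1+\tau)\kappa^{-2-16dL/a}\log m$, then $\hat G=G(P)$ with probability at least $1-m^{-\tau}$.*
- *(b) If in addition all $\omega_j\ge1/L$, then $n\ge c_1(1+\tau)\kappa^{-2}\log m$ suffices.*
- *(c) If $L$ is large enough and $n\le c_2\kappa^{-2}\log m$, every estimator errs with probability at least $1/2$ for some distribution in (b), even if it observes the absolute abundances.*

In the zero-inflated case, losing the totals thus costs only a constant factor in the minimax sample size.

## 6 Discussion

Normalization removes the total from each observation. For regular fields, Theorem 2 describes exactly when it nevertheless removes only one constant from the distribution. The behavior at zero that makes positive powers attractive in (1.2) is what allows this recovery.

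Sparsity remains an assumption about the basis: the theorems say that a composition has at most one sparse regular explanation. Log-normal bases without atoms at zero are outside their scope, and Section 3.3 shows that some of them are not identifiable. The search in (4.2) is practical only for small $d$, and we do not claim that the exponent of $\kappa$ in Corollary 7(a) is optimal. Faster algorithms, rates for higher-order potentials and guarantees at bounded sequencing depth remain open.

## A Proofs

### Proof of Lemma 1

We have $j\in Z$ exactly when $P(X_j=0)>0$, so $Z=Z'$. For $l\notin Z$ and $r\ne l$, the substitution $w_l=\varepsilon w_rt$ gives

$$\varepsilon^{-\beta_l}P(0<X_l\le\varepsilon X_r)=\iint_0^1w_r^{\beta_l}\,t^{\beta_l-1}p(\boldsymbol w_{-l},\varepsilon w_rt)\,\mathrm dt\,\nu_{-l}(\mathrm d\boldsymbol w_{-l}).$$

The function $(1+\|\boldsymbol w\|_1)^{-N}\prod_jw_j^{s_j-1}$ is Lebesgue integrable on an orthant if $\boldsymbol s\succ\boldsymbol 0$ and $\mathbf 1^\top\boldsymbol s<N$. By (R.1), (R.2) and dominated convergence, the right side therefore has a finite positive limit as $\varepsilon\downarrow0$. Hence $\beta_l=\beta'_l$.

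For $j\in Z$, lowering $\beta_j$ by $\gamma$ multiplies $p$ by $w_j^\gamma$ on $\{w_j>0\}$. This preserves regularity, with $N-\gamma$ in place of $N$, and changes only the potential $\psi_{\{j\}}$. We may thus assume $\nu=\nu'$ and use a common $N$.

Fix $F$ and $\boldsymbol s$ as in (2.4). Choose $r\in F$, and put $A=Z\setminus F$ and $D=V\setminus(Z\cup F)$. The function

$$h_\varepsilon(\boldsymbol w)=\mathbb 1\{\boldsymbol w_F\succ\boldsymbol 0,\ \boldsymbol w_A=\boldsymbol 0,\ \boldsymbol w_D\preceq\varepsilon w_r\mathbf 1\}\;w_r^{-\beta(D)}\prod_{j\in F}w_j^{s_j-\beta_j}$$

is homogeneous of degree $B_F-\beta(F)-\beta(D)=0$. Hence $h_\varepsilon(\boldsymbol W)=h_\varepsilon(\boldsymbol X)$. Substituting $\boldsymbol w_D=\varepsilon w_r\boldsymbol t$ yields

$$\varepsilon^{-\beta(D)}\,\mathbb Eh_\varepsilon(\boldsymbol X)=\int_{(0,\infty)^F}\int_{[0,1]^D}p(\boldsymbol w_F,\varepsilon w_r\boldsymbol t,\boldsymbol 0_A)\prod_{j\in F}w_j^{s_j-1}\prod_{l\in D}t_l^{\beta_l-1}\,\mathrm d\boldsymbol t\,\mathrm d\boldsymbol w_F.$$

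Since $B_F<N$, dominated convergence gives the limit $p(\boldsymbol 0)M_F(\boldsymbol s)/\prod_{l\in D}\beta_l$. The left side is the same under $P$ and $P'$, which proves (2.4). ∎

### Proof of Theorem 2

**Sufficiency.** Let $P,P'\in\mathcal M(G)$ give $\boldsymbol X$ the same distribution. By Lemma 1, there is $c>0$ such that $M'_F=cM_F$ on every slice in (2.4). The ratios $R_j=M'_{\{j\}}/M_{\{j\}}$ are positive and analytic on $(0,N)$. If $F$ contains no edge, (2.2) gives

$$\prod_{j\in F}R_j(s_j)=c\qquad\text{for }\boldsymbol s\succ\boldsymbol 0,\ \mathbf 1^\top\boldsymbol s=B_F.\tag{A1}$$

*Step 1: the unit.* Let $F=\{1,2,3\}$, say, contain no edge. Differentiating the logarithm of (A1) along the slice shows that the derivatives of $\log R_1,\log R_2,\log R_3$ at $s_1,s_2,s_3$ coincide. Any two of these arguments vary independently, so the derivatives equal a common constant $\log\lambda$. By analyticity, $R_j(s)=c_j\lambda^s$ on $(0,N)$ for $j\in F$.

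Replace $\boldsymbol W'$ by $\boldsymbol W'/\lambda$. This preserves regularity, the graph and the composition, and it multiplies $M'_{\{j\}}(s)$ by a constant times $\lambda^{-s}$. After redefining $c$, we may assume that $R_1,R_2,R_3$ are constant.

*Step 2: single vertices.* Let $U\neq\varnothing$ be the set of vertices $j$ for which $R_j$ is constant. If $j\in U$ and $k\neq j$ is not adjacent to $j$, then (A1) for $\{j,k\}$ makes $R_k$ constant on an interval, so $k\in U$. Every vertex of $U$ is therefore adjacent to every vertex outside $U$. If $U\ne V$, one vertex from each side forms a dominating edge, contrary to (II). Hence $U=V$.

Now (A1) for singletons gives $R_j\equiv c$ for all $j$, and for a nonadjacent pair it gives $c^2=c$. Thus $c=1$ and $M_{\{j\}}=M'_{\{j\}}$ for all $j$.

*Step 3: cliques.* Suppose that $C\ne\varnothing$ and $r\notin C$ satisfy

$$u_{C\cup\{r\}}=u_Cu_{\{r\}}\quad\text{and}\quad u'_{C\cup\{r\}}=u'_Cu'_{\{r\}}.\tag{A2}$$

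Write $B=B_{C\cup\{r\}}$. For $\boldsymbol s\in(0,\infty)^C$ with $\mathbf 1^\top\boldsymbol s<B$, the face identity for $C\cup\{r\}$ reads

$$M_C(\boldsymbol s)\,M_{\{r\}}(B-\mathbf 1^\top\boldsymbol s)=M'_C(\boldsymbol s)\,M'_{\{r\}}(B-\mathbf 1^\top\boldsymbol s).$$

By Step 2, $M_C=M'_C$ on a nonempty open subset of $\mathbb R^C$. In logarithmic coordinates these are Laplace transforms of positive measures, and such a transform determines its measure from any open set on which it is finite. With (R.1), we obtain $u_C=u'_C$ on $(0,\infty)^C$.

By (II) and (2.2), every clique admits a vertex $r$ satisfying (A2). Hence $\psi_C=\psi'_C$ for all cliques, and all other potentials vanish. By (2.1), $P=P'$.

**Necessity of (II).** Let $C$ be a dominating clique, and choose a neighbor $i(j)\in C$ for each $j\notin C$. Take a nonzero smooth function $\chi$ with compact support in $(1,2)^C$, and let $h$ be the divergence of $\chi(\boldsymbol w_C)\boldsymbol w_C$. Then

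$$t^{|C|-1}h(t\boldsymbol w_C)=\frac{\mathrm d}{\mathrm dt}\big\{t^{|C|}\chi(t\boldsymbol w_C)\big\},\tag{A3}$$

so $h\not\equiv0$. Scale $\chi$ so that $|h|<e^{-2|C|}$. With $\sigma(t)=\min\{\max\{t,1\},2\}$, define

$$\ell(\boldsymbol w)=\prod_{j\notin C}\frac{\exp\{-w_j/\sigma(w_{i(j)})\}}{\sigma(w_{i(j)})},\qquad p=e^{-\mathbf 1^\top\boldsymbol w_C}\,\ell,\qquad p'=\big\{e^{-\mathbf 1^\top\boldsymbol w_C}+h(\boldsymbol w_C)\big\}\,\ell.$$

Both are Lebesgue densities of members of $\mathcal M(G)$. The density of $\boldsymbol X$ at an interior point $\boldsymbol x$ is $\int_0^\infty t^{m-1}p(t\boldsymbol x)\,\mathrm dt$. Wherever $h(t\boldsymbol x_C)\ne0$, the factor $\ell(t\boldsymbol x)$ equals $t^{|C|-m}$ times a function of $\boldsymbol x$ alone. By (A3), the two compositions have the same density. Yet $p\ne p'$, and $p(\boldsymbol 0)=p'(\boldsymbol 0)$ rules out a rescaling with $\lambda\ne1$.

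**Necessity of (I).** We may assume that (II) holds and (I) fails. The complement of $G$ is then triangle-free, and each of its independent sets has a common neighbor. Pach (1981) proved that every finite graph with these two properties is a blow-up of an Andrásfai graph; see Łuczak, Polcyn and Reiher (2024) for this terminology. Explicitly, for some $k\ge1$ its vertices split into nonempty classes $V_0,\dots,V_{3k-2}$, and two vertices are adjacent exactly when their class indices differ by one of $k,\dots,2k-1$ modulo $3k-1$. So distinct vertices are adjacent in $G$ exactly when their classes have cyclic distance at most $k-1$.

Number the vertices class by class. Let $\mathrm{pa}(j)$ list, in cyclic order, the vertices of the $k-1$ classes preceding that of $j$, followed by the earlier vertices of its own class. Then:

1. $\mathrm{pa}(j)\cup\{j\}$ is a clique, and of any two adjacent vertices one lies in the list of the other.
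2. If $i$ precedes $i'$ in $\mathrm{pa}(j)$, then $i\in\mathrm{pa}(i')$.
3. If $\mathrm{pa}(j)$ contains an index greater than $j$, it contains $1,\dots,j-1$.

For nonempty $F\subseteq V$, call $j\in F$ a *root* if $\mathrm{pa}(j)\cap F=\varnothing$. Roots are pairwise nonadjacent, so there are at most two. Say that $F$ *wraps* if $j_0=\min F$ is not a root. In that case let $i_0$ be the first element of $F$ in the list $\mathrm{pa}(j_0)$.

Define

$$f(y)=\exp\Big\{-\tfrac12\int_0^{|y|}\max(\sin t,0)\,\mathrm dt\Big\},\qquad g(y)=\exp\Big\{-\tfrac12\int_0^{|y|}\max(-\sin t,0)\,\mathrm dt\Big\}.$$

These functions are continuously differentiable and decay exponentially. Their derivatives satisfy $|\dot f|\le f/2$, $|\dot g|\le g/2$ and $\dot f\dot g\equiv0$. Put $f^\pm=f\pm\dot f$ and $g^\pm=g\pm\dot g$, all of which are positive.

We specify two measures on $[0,\infty)^m$. Each gives mass one to the origin. On the set where $\boldsymbol w$ has support $F$, their densities in $\boldsymbol y=\log\boldsymbol w_F$ are

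$$q_F^\pm(\boldsymbol y)=\prod_{\text{edges }\{i,j\}\subseteq F}e^{-|y_i-y_j|}\ \prod_{\text{roots }j}f^\pm(y_j)\times\begin{cases}g^\pm(y_{i_0})&\text{if $F$ wraps},\\1&\text{otherwise.}\end{cases}$$

*Markov property.* Whether $j$ is a root depends only on the coordinates in the clique $\mathrm{pa}(j)\cup\{j\}$. By property 3, $F$ wraps with $j_0=j$ exactly when $j\in F$ and $\mathrm{pa}(j)\cap F$ is nonempty and consists of indices greater than $j$. This event and the value $y_{i_0}$ depend on the same clique. Both densities therefore factorize over the cliques of $G$.

*Regularity.* Suppose a connected component of the subgraph induced by $F$ has no root. Its smallest vertex $j$ then has a larger index in $\mathrm{pa}(j)$. Property 3 forces $j=j_0$, so $F$ wraps and the component contains $i_0$. Every component thus carries an exponentially decaying factor. The edge factors propagate this decay, so $q^\pm_F(\boldsymbol y)=O(e^{-\gamma\|\boldsymbol y\|_\infty})$ for some $\gamma>0$. The normalized measures $P^\pm$ are regular, with $Z=V$, $\beta_j=\gamma/(4m)$ and $N=\gamma/2$.

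*Equal compositions.* It suffices to show that $\int(q_F^+-q_F^-)(\boldsymbol y+t\mathbf 1)\,\mathrm dt=0$ for all $F$ and $\boldsymbol y$. The edge factors do not depend on $t$. What remains is a product of one, two or three factors $v_i\pm\dot v_i$, where each $v_i$ is a translate of $f$ or $g$. The difference between the two products is, respectively,

$$2\dot v_1,\qquad2\frac{\mathrm d}{\mathrm dt}(v_1v_2),\qquad2\frac{\mathrm d}{\mathrm dt}(v_1v_2v_3)+2\dot v_1\dot v_2\dot v_3.$$

The total derivatives integrate to zero. In the third case, $F$ wraps and has two roots. Since (I) fails, $j_0$ is adjacent to a root $i$, and necessarily $i\in\mathrm{pa}(j_0)$. If $i_0\ne i$, property 2 would give $i_0\in\mathrm{pa}(i)\cap F$, which is impossible. Hence $i_0=i$, and $\dot v_1\dot v_2\dot v_3$ contains the factor $(\dot f\dot g)(y_i+t)=0$.

*No rescaling.* Given that $\boldsymbol W$ has support $\{1\}$, the density of $\log W_1$ is proportional to $f^\pm$. If $P^-$ were a rescaling of $P^+$, then $f^-$ would be a translate of $f^+$. Fourier transformation would give $(1+\mathrm i\xi)/(1-\mathrm i\xi)=e^{\mathrm i\alpha\xi}$ near zero for some real $\alpha$. This is false, since $2\arctan\xi$ is not linear. ∎

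### Proof of Theorem 3

Let $m\ge4d+3$, and let $P,P'\in\mathcal M_d$ give $\boldsymbol X$ the same distribution. Both are Markov with respect to the union of their graphs, which has degree at most $2d$. A greedy choice finds three pairwise nonadjacent vertices in the union. A vertex or an edge of the union, together with its neighbors, covers at most $4d$ vertices and is not dominating.

Steps 1 and 2 of the preceding proof therefore apply, and so does Step 3 for cliques of size at most two. After rescaling, $\psi_C=\psi'_C$ whenever $|C|\le2$. This proves (b).

For (a), suppose that $\psi_C\ne\psi'_C$, with $k=|C|\ge3$ as small as possible. By symmetry assume $\psi_C\not\equiv0$. Then $C$ is a clique of $G(P)$, and at most $e=k(d-k+1)$ edges of $G(P)$ leave it.

Call $r\notin C$ *linked under $P$* if $\psi_D\not\equiv0$ for some $D$ with $\{r\}\subsetneq D\subseteq C\cup\{r\}$, and likewise under $P'$. A vertex linked under neither would satisfy (A2). Step 3 would then give $u_C=u'_C$, and minimality would give $\psi_C=\psi'_C$. Hence $m-k=n_0+n_1+n_2$, where the three terms count the vertices linked under both distributions, only under $P$, and only under $P'$.

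If $r$ is linked under only one distribution, its witness $D$ has $\psi_D\ne\psi'_D$, so $|D|\ge k$. In the corresponding graph, $r$ is adjacent to at least $k-1$ vertices of $C$ that form a clique. Thus

$$n_0+(k-1)n_1\le e.$$

If $n_2=0$, this gives $m-k\le e$. Otherwise $C$ contains a clique of $G(P')$ of size $k-1$, and counting the edges of $G(P')$ that leave $C$ gives

$$n_0+(k-1)n_2\le kd-(k-1)(k-2)=e+2(k-1).$$

Since $k\ge3$, it follows that $n_1+n_2\le2(e-n_0)/(k-1)+2\le e-n_0+2$. In both cases $m\le k(d+2-k)+2\le t_d+2$, a contradiction.

For (c), let $k=\lceil(d+2)/2\rceil$. If $m\le k$, take the complete graph. Otherwise take a clique of size $k$ and attach at most $d+1-k$ leaves to each of its vertices, which accommodates any $m\le k(d+2-k)=t_d$. The resulting graph has degree at most $d$ and a dominating clique $C$ with $|C|\ge2$.

Use the densities $p,p'$ from the necessity of (II). The first has no edge inside $C$. If the second had none, $e^{-\mathbf 1^\top\boldsymbol w_C}+h$ would be a product of univariate functions. It would then be determined by its values on the coordinate axes, where $h=0$. This contradicts $h\not\equiv0$. ∎

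### Proof of Corollary 4

Theorem 3(b) gives $\boldsymbol W'\overset d=\lambda\boldsymbol W$. Compare the log-densities on the open orthant. Since $b\ne2a$, the functions $1$, $\log w_j$, $w_j^b$ and $w_j^aw_k^a$ for $j\le k$ are linearly independent, and matching coefficients gives the claim. ∎

### Proof of Lemma 5

If $j$ and $k$ are nonadjacent, $P_{\{j,k\}}$ is a product and $\theta_{jk}=0$. Conversely, let $\mu$ be the difference between $P_{\{j,k\}}$ and the product of its marginals. In logarithmic coordinates, the restriction of $\mu$ to $(0,\infty)^2$ has exponential moments by (R.2), so its Fourier transform $c_{jk}$ is real analytic. If $\theta_{jk}=0$, this restriction vanishes. Both marginals of $\mu$ are zero, so $\mu=0$ and $\psi_{\{j,k\}}\equiv0$. As $P$ is pairwise, $j$ and $k$ are nonadjacent.

Each $\varphi_r$ is continuous with $\varphi_r(0)>0$, so (A.1) holds for small $T,\rho,\theta$. Positivity of $p$ gives (A.2), with some $\pi>0$, for every $\varepsilon>0$.

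For (A.3), split $E(S,o)$ according to the set $D$ of nonzero coordinates in $S$, and ignore null pieces. Put $R=V\setminus(F\cup S)$, and substitute $\boldsymbol w_D=\varepsilon w_o\boldsymbol t$ as in Lemma 1. After division by $\varepsilon^{\beta(D)}$, the density of $\boldsymbol W_F$ on this piece converges in $L_1(\nu_F)$ to a positive multiple of

$$\int w_o^{\beta(D)}\,p(\boldsymbol w_F,\boldsymbol 0_S,\boldsymbol w_R)\,\nu_R(\mathrm d\boldsymbol w_R).$$

No edge joins $F$ and $R$, so this is proportional to $u_F$. On each piece, and hence on their union, the conditional distribution tends to $P_F$ in total variation. There are finitely many choices of $(F,S,o)$, so (A.3) holds for small $\varepsilon$. ∎

### Proof of Theorem 6

Put $t=(8d+6+\tau)\log m$. Fix $j,k,r,r',o$ and a set $S$ disjoint from them with $|S|\le8d$. By the Chernoff bound, the number $n_E$ of observations in $E(S,o)$ is at least $n\pi/2$, except with probability $e^{-n\pi/8}\le e^{-t}$. Given their indices, these observations are independent draws from the conditional distribution.

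The random functions $A_\xi$, $B_\zeta$ and $A_\xi B_\zeta$ have modulus at most one. For each of them, the norm of the error in the empirical mean has expectation at most $n_E^{-1/2}$ and bounded differences $2/n_E$. By McDiarmid's inequality, except with probability $e^{-t}$ this norm is at most

$$\frac{1+\sqrt{2t}}{\sqrt{n_E}}\le\sqrt{\frac{10t}{n\pi}}\le\frac{\rho^2\theta}{12}.$$

The error in the covariance is at most the sum of the three errors, hence at most $\rho^2\theta/4$. There are at most $m^{8d+5}$ choices of the indices and $S$. The bound therefore holds for all of them with probability at least $1-4m^{8d+5}e^{-t}\ge1-m^{-\tau}$. We work on this event.

Fix $j,k$. Call $(r,r',o)$ *good* if its members are adjacent neither to each other nor to $j$ or $k$. The proportion of other triples is at most

$$\frac{6d}{m-2}+\frac{3d}{m-3}<\frac12 .$$

For a good triple, let $F=\{j,k,r,r'\}$ and $v=\|\mathrm{Cov}_{P_F}(A_\xi,B_\zeta)\|$. By (4.1) and (A.1), $v=0$ for a nonedge and $v\ge\rho^2\theta$ for an edge.

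If $\mathrm{nb}(F)\subseteq S$, then by (A.3) each of the three conditional means is within $\rho^2\theta/24$ of its value under $P_F$. Therefore

$$|\hat\theta_{jk}(r,r',o,S)-v|\le\tfrac18\rho^2\theta+\tfrac14\rho^2\theta=\tfrac38\rho^2\theta.$$

The set $\mathrm{nb}(F)$ has at most $4d$ elements and avoids $o$, so it is admissible in both the minimum and the maximum of (4.2). Using it in the minimum bounds the min–max value above by $v+\frac38\rho^2\theta$. Using it in the maximum bounds that value below by $v-\frac38\rho^2\theta$. Good triples are in the majority, so $\hat\theta_{jk}\le\frac38\rho^2\theta$ for nonedges and $\hat\theta_{jk}\ge\frac58\rho^2\theta$ for edges. ∎

### Proof of Corollary 7

Implied constants depend only on $(a,b,d,L)$. Write $\tilde\nu$ for the product measure in (2.3). For $|F|\le4$, the $\tilde\nu_F$-density of $P_F$ is bounded below on the unit cube and is $\lesssim\exp(-c\|\boldsymbol w_F^a\|_2^2)$ for a constant $c>0$.

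*Condition (A.1).* Under $P_{\{r\}}$, the probability of $W_r>0$ is $\gtrsim1$, and $\mathbb E(|\log W_r|;W_r>0)\lesssim1$. We can therefore take $T$ and $\rho$ to be constants.

The parameters of $P_{\{j,k\}}$ range over a compact set that is closed under shrinking $\kappa_{jk}$ toward zero. On this set $c_{jk}$ is continuously differentiable in $\kappa_{jk}$ and vanishes at $\kappa_{jk}=0$. Thus $c_{jk}/\kappa_{jk}$ extends continuously, and its value at $\kappa_{jk}=0$ is

$$-a^{-1}\,\mathrm{Cov}_{P_{\{j\}}}\big(e_\xi(W_j),W_j^a\big)\;\mathrm{Cov}_{P_{\{k\}}}\big(e_\zeta(W_k),W_k^a\big).$$

Each factor is the analytic Fourier transform of a nonzero signed measure, so the product has positive norm. For $\kappa_{jk}\ne0$, the norm is positive by Lemma 5. Compactness gives $\theta_{jk}\gtrsim|\kappa_{jk}|$, and we take $\theta\asymp\kappa$.

*Condition (A.2).* Let $J=S\cup\{o\}$. By the exponential moment bound, there is a constant $t_0\ge1$ such that all coordinates in $J\cup\mathrm{nb}(J)$ are at most $t_0$ with probability at least $1/2$. Given this event and $\boldsymbol W_{V\setminus J}$, the $\tilde\nu_J$-density of $\boldsymbol W_J$ is $\gtrsim1$ on $[0,t_0]^J$. The event $E(S,o)$ occurs whenever $\boldsymbol W_J\in[0,\varepsilon/2]^S\times[1/2,1]$. We may thus take $\pi\asymp\varepsilon^{8dL}$ for $0<\varepsilon\le1$. If all $\omega_j\ge1/L$, we may instead take $\varepsilon=0$ and $\pi\asymp1$.

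*Condition (A.3).* For $\varepsilon=0$ the distance is zero, so Theorem 6 gives (b).

Let $\varepsilon>0$ and condition on $\boldsymbol W_{V\setminus F}$, which determines whether $E(S,o)$ occurs. On that event, the conditional distribution of $\boldsymbol W_F$ has $P_F$-density proportional to $e^{-\Xi}$, where

$$|\Xi|\lesssim z\sum_{j\in F}w_j^a,\qquad z=(\varepsilon W_o)^a.$$

Its total variation distance from $P_F$ is at most $\min\{1,\mathbb E_{P_F}|e^{-\Xi}-1|\}\lesssim z$. By Jensen's inequality, $\mathbb E\{W_o^a\mid E(S,o)\}\le L\log(L/\pi)$. The distance in (A.3) is therefore $\lesssim\varepsilon^a\log(e/\varepsilon)\lesssim\varepsilon^{a/2}$. Taking $\varepsilon$ to be a small multiple of $\kappa^{2/a}$ in Theorem 6 proves (a).

*Lower bound.* Let $\boldsymbol\omega=\boldsymbol\beta=\mathbf 1$ and $\boldsymbol\eta=\boldsymbol 0$. Let $\mathbf K$ be the identity matrix with one symmetric pair of off-diagonal entries set to $\kappa$. For large $L$, these $\binom m2$ distributions belong to the class in (b), and their graphs are distinct.

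Relative to the model with $\mathbf K=\mathbf I$, each has density proportional to $\exp(-\kappa w_j^aw_k^a/a)$. Its $\chi^2$ divergence from that model, and hence its Kullback–Leibler divergence, is $O(\kappa^2)$. By Fano's inequality, any estimator based on $n$ copies of $\boldsymbol W$ has maximal error probability at least

$$1-\frac{O(n\kappa^2)+\log2}{\log\binom m2}.$$

Since $m\ge22$, this is at least $1/2$ when $c_2$ is small enough. ∎
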